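\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Exact Rate-Distortion-Equivocation Regions for Gaussian Source Coding with Reconstruction Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Wyner-Ziv coding in which the output of a stochastic decoder must be hidden from an eavesdropper, from the encoder, or from the helper that supplies the side information. For non-causal decoders and finite alphabets, Kittichokechai, Oechtering, and Skoglund gave inner and outer bounds. We determine the complete rate-distortion-equivocation region of the quadratic Gaussian problem, with equivocation measured by differential entropy, for each of the three adversaries. The eavesdropper result is for a scalar source and an eavesdropper of arbitrary signal-to-noise ratio whose observation noise is independent of the decoder's. The encoder result is for a vector source, any linear function of it, and a matrix distortion constraint. The helper result is for a scalar source. The first two converses couple the reconstruction with a Gaussian vector and use the fact that the posterior mean is an optimal transport map. For finite alphabets we give the exact region for the helper. We also show that, for a binary source with erased side information, the known inner bound for the encoder can overestimate the required rate by an arbitrarily large factor.
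\end{abstract}

\section{Introduction}
A user who combines a compressed description with side information may want the resulting decision to remain private, even from those who provided the data. Kittichokechai, Oechtering, and Skoglund \cite{KOS} called this requirement \emph{end-user privacy}. They added to the Wyner-Ziv problem \cite{WynerZiv} a constraint on the equivocation of the reconstruction $\hat X^n$ at an eavesdropper, the encoder, or a helper, and asked for the optimal tradeoff between rate, distortion, and equivocation. For the first two adversaries they found it when each output symbol depends only on the description $W$ and the current side information symbol. For a decoder that may use the whole side information sequence $Y^n$, as Wyner-Ziv binning requires, they obtained inner and outer bounds.

The main obstacle is in the converse. The Wyner-Ziv argument absorbs the dependence of $\hat X_i$ on the other side information symbols into an auxiliary variable. Neither the eavesdropper nor the encoder knows that variable, so their equivocation cannot be conditioned on it. The obstacle is real: we show by example that a decoder can profit from such dependence.

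In this work we overcome it for Gaussian sources. For instance, let $X\sim\mathcal N(0,\sigma^2)$ and $Y=X+N$ with $N\sim\mathcal N(0,1)$. At rate $R$, the smallest mean squared error is $M=e^{-2R}\sigma^2/(1+\sigma^2)$. We prove that for $M\le D<1$ the largest equivocation at the encoder is
\begin{equation}\label{eq:intro}
\tfrac12\log(2\pi e)+\log\Big(M+\sqrt{(1-M)(D-M)}\Big).
\end{equation}
It is attained by any optimal Wyner-Ziv encoder, with a decoder that outputs a convex combination of $E[X^n|W,Y^n]$ and $Y^n$. The converse works on the whole block and identifies no auxiliary variable.

\subsection{Overview of Problem Settings and Organization}
The decoder is non-causal and may be stochastic throughout.
\begin{itemize}
\item Section \ref{sec:eve} treats privacy at the eavesdropper for a scalar Gaussian source. The decoder and the eavesdropper observe the source in independent Gaussian noises. We give the complete region for every signal-to-noise ratio of the eavesdropper, including $0$ and $\infty$. The converse rests on a sharp entropy inequality that holds for every signal of finite power.
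\item Section \ref{sec:enc} treats privacy at the encoder for a vector Gaussian source, a linear function of the source, and a matrix distortion constraint. We give the complete region, with no assumption that the matrices of the model commute.
\item Section \ref{sec:help} treats privacy at the helper. We give the complete region for all finite-alphabet sources and for the scalar Gaussian source.
\item Section \ref{sec:example} shows that the inner bound of \cite{KOS} for the encoder, whose Gaussian form is tight, is not tight for a binary source with erased side information.
\end{itemize}

\subsection{Related Work}
Merhav \cite{Merhav} and Schieler and Cuff \cite{Schieler} studied the equivocation of a reconstruction in systems with a shared key. \AA hlgren and G\"unl\"u \cite{Ahlgren} recently combined secrecy of the reconstruction with a realism constraint; for side information at the decoder only, they give an inner bound. Secrecy of the \emph{source} was studied by Villard and Piantanida \cite{Villard} and, for Gaussian vectors, by Ekrem and Ulukus \cite{Ekrem}. There the protected sequence is memoryless and does not depend on the decoder. We know of no earlier solution of the non-causal problems of \cite{KOS} outside degenerate or lossless cases.

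The opposite requirement, that the encoder be able to predict the reconstruction, is due to Steinberg \cite{Steinberg}. Lapidoth, Mal\"ar, and Wigger \cite{LMW} solved a relaxed form of it, including the scalar Gaussian case. Our test channels in Section \ref{sec:enc} are vector versions of theirs. Their converse relies on the encoder's constraint being a per-letter distortion.

Our converses use two known facts. Lemma \ref{lem:transport} is a conditional, scale-free form of Talagrand's inequality \cite{Talagrand}, with the same coordinatewise coupling. Lemma \ref{lem:monotone} combines the convexity of the Gaussian log-likelihood ratio \cite{Hatsell} with the optimality of gradient maps in transport \cite{Knott}. Transport inequalities were used for interference channels in \cite{PolyanskiyWu} and for perception-constrained coding in \cite{XieTalagrand}. Building a vector Gaussian converse from the optimality conditions of the Gaussian problem is familiar from \cite{WSS}. The entropy of a posterior mean was computed through its derivative in \cite{Atalik}.

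Logarithms are natural, and $g(V)\triangleq\frac12\log\det(2\pi eV)$ for a positive number or positive definite matrix $V$. For random sequences of length $n$ we write
\[
\ip{A}{B}=\frac1n\sum_{i=1}^nE[A_i^TB_i],\qquad \|A\|^2=\ip AA,\qquad \|A\|_\Lambda^2=\ip{A}{\Lambda A}.
\]
Matrices act on sequences symbol by symbol. We drop the superscript $n$ in arguments that involve only whole sequences. Other notation is as in \cite{ElGamalKim}.

\section{End-user Privacy at Eavesdropper}\label{sec:eve}
\subsection{Problem Formulation}
Let $(X^n,Y^n,Z^n)$ be i.i.d.\ copies of
\begin{equation}\label{eq:model}
X\sim\mathcal N(0,\sigma^2),\qquad Y=X+N,\qquad Z=\sqrt\gamma X+N_Z,
\end{equation}
where $\sigma^2>0$, the noises are standard Gaussian, and $X,N,N_Z$ are independent. The unit variance of $N$ is a choice of scale. We allow $\gamma\in[0,\infty]$, where $\gamma=\infty$ means $Z=X$.

\begin{definition}\label{def:code}
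A code of length $n$ is an encoder that maps $X^n$ to an element $W$ of a finite set $\mathcal W^{(n)}$, together with a decoder that draws $\hat X^n$ from a conditional distribution given $(W,Y^n)$.
\end{definition}

\begin{definition}\label{def:ach}
A tuple $(R,D,\triangle)$ with $R\ge0$, $D>0$, $\triangle\in\mathbb R$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, some code satisfies
\[
\tfrac1n\log|\mathcal W^{(n)}|\le R+\delta,\qquad \|\hat X^n-X^n\|^2\le D+\delta,\qquad \tfrac1nh(\hat X^n|W,Z^n)\ge\triangle-\delta .
\]
The set of achievable tuples is denoted by $\mathcal R_{\rm eve}$.
\end{definition}

Differential entropy is $-\infty$ when no conditional density exists. We often use the maximum entropy bound $\frac1nh(A^n|S)\le g(\|A^n-\psi(S)\|^2)$, valid for real symbols and every function $\psi$. It shows that equivocation $\triangle$ forces a mean squared error of at least $e^{2\triangle}/(2\pi e)$ on any estimate of $\hat X^n$ by the eavesdropper.

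\subsection{Result}
Let $M_0=\sigma^2/(1+\sigma^2)$ and $Q=\sigma^2/(1+\gamma\sigma^2)$ be the variances of $X$ given $Y$ and given $Z$. Put
\[
b(M,D)=M+\sqrt{(1-M)(D-M)},\qquad
\kappa(M)=\begin{cases}\dfrac{Q}{M_0}(1+\gamma M),&0\le\gamma\le1,\\[8pt]
\dfrac{1+\gamma M}{1+(\gamma-1)M},&1\le\gamma<\infty,\end{cases}
\]
with $Q=0$ and $\kappa=1$ when $\gamma=\infty$. The function $\kappa$ is nondecreasing, and $\kappa(M_0)=1+Q$.

\begin{proposition}[Rate-distortion-equivocation region]\label{prop:eve}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item If $D<1$, then $(R,D,\triangle)\in\mathcal R_{\rm eve}$ if and only if, for some $0<M\le\min\{M_0,D\}$,
\begin{equation}\label{eq:eve}
R\ge\tfrac12\log\frac{M_0}{M},\qquad \triangle\le g\big(b(M,D)^2\,\kappa(M)\big).
\end{equation}
\item If $D\ge1$, then $(R,D,\triangle)\in\mathcal R_{\rm eve}$ if and only if
\begin{equation}\label{eq:eve2}
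\triangle\le g\big(D+c^2Q-(c-1)^2\sigma^2\big),\qquad c=\min\Big\{b(M_0,D),\,1+\frac1{\gamma\sigma^2}\Big\},
\end{equation}
where $1/0=\infty$ and $1/\infty=0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:eve}. For $D<1$, the scheme uses any sequence of optimal Wyner-Ziv encoders for distortion $M$ and the decoder
\begin{equation}\label{eq:decoder}
\hat X^n=(1-t)E[X^n|W,Y^n]+tY^n,\qquad t=\sqrt{\frac{D-M}{1-M}}.
\end{equation}
The converse follows from Proposition \ref{prop:ineq} below.
\end{IEEEproof}

In \eqref{eq:eve}, the factor $b^2$ measures the side information noise that the decoder lets into its output. The factor $\kappa$ accounts for what $Y^n$ reveals about the source beyond $(W,Z^n)$.

\begin{remark}
The decoder \eqref{eq:decoder} is deterministic. Thus, for $D<1$, randomization brings no gain, in contrast to the examples of \cite{KOS}.
\end{remark}

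\begin{remark}
Since $b$ is nonincreasing in $M$, the best choice for $\gamma\in\{0,\infty\}$ is $M=M_0e^{-2R}$. For $\gamma=\infty$ this gives \eqref{eq:intro}, and for $\gamma=0$ it gives \eqref{eq:intro} plus $I(X;Y)$. For finite $\gamma$, the derivative of $\log(b^2\kappa)$ at $M=0$ is $\min\{\gamma,1\}-(1-\sqrt D)^2/D$. When it is positive, the equivocation reaches its maximum at a finite rate.
\end{remark}

\subsection{An Entropy Inequality for Estimators}
The first lemma turns entropy into correlation with some Gaussian vector. The second says that no admissible Gaussian vector is more correlated with the estimation error than the true noise. Both are proved in Appendix \ref{app:lemmas}. In both, $A$ is a random vector in $\mathbb R^d$ with finite second moment, and $S$ is a random variable or vector.

\begin{lemma}\label{lem:transport}
If $h(A|S)>-\infty$, there is a standard Gaussian vector $N'$, which is a function of $(A,S)$ and is independent of $S$, such that
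\[
\tfrac1dE[A^TN']\ge(2\pi e)^{-1/2}e^{h(A|S)/d}.
\]
\end{lemma}

\begin{lemma}\label{lem:monotone}
Let $N$ and $N'$ be standard Gaussian vectors, each independent of $(S,A)$ and otherwise arbitrarily dependent. The map $y\mapsto E[A|S=s,A+N=y]$ is the gradient of a smooth convex function, and its Jacobian is the conditional covariance of $A$. The error $\tilde A=E[A|S,A+N]-A$ satisfies
\[
E[\tilde A^TN']\le E[\tilde A^TN]=E|\tilde A|^2 .
\]
\end{lemma}

\begin{proposition}[Entropy inequality]\label{prop:ineq}
Let $(W,X^n)$ have any distribution with $X^n\in\mathbb R^n$ and $\|X^n\|<\infty$. Let $Y^n=X^n+N^n$, with $N^n$ standard Gaussian and independent of $(W,X^n)$, and let $\hat X^n-(W,Y^n)-X^n$ be a Markov chain. Put $M=\|E[X^n|W,Y^n]-X^n\|^2$. If $\|\hat X^n-X^n\|^2\le D\le1$, then
\[
\tfrac1nh(\hat X^n|W,X^n)\le g\big(b(M,D)^2\big).
\]
\end{proposition}
\begin{IEEEproof}
We may assume that the left side is finite, and write it as $g(\beta^2)$ with $\beta>0$. Let $m=E[X|W,Y]$ and $\tilde X=m-X$. Linear estimation shows that $M<1$. By the Markov chain, $\hat X-m$ is orthogonal to $\tilde X$, so $\|\hat X-m\|^2\le D-M$.

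Lemma \ref{lem:transport} gives a standard Gaussian $N'$, independent of $(W,X)$, with $\ip{\hat X}{N'}\ge\beta$. By Lemma \ref{lem:monotone}, $\ip m{N'}=\ip{\tilde X}{N'}=M-u$ for some $u\ge0$. Hence $\|N'-\tilde X\|^2=1-M+2u$, and
\begin{align*}
\beta&\le\ip m{N'}+\ip{\hat X-m}{N'-\tilde X}\\
&\overset{(a)}\le M-u+\sqrt{(D-M)(1-M+2u)}\\
&\overset{(b)}\le b(M,D)-u\Big(1-\sqrt{\tfrac{D-M}{1-M}}\Big)\le b(M,D),
\end{align*}
where $(a)$ is the Cauchy-Schwarz inequality and $(b)$ follows from concavity of the square root.
\end{IEEEproof}

Equality holds when $W$ is constant, $X^n$ is i.i.d.\ centered Gaussian, and $\hat X^n=b(M,D)Y^n$.

\section{End-user Privacy at Encoder}\label{sec:enc}
\subsection{Problem Formulation}
The source symbols are now vectors in $\mathbb R^k$:
\begin{equation}\label{eq:vmodel}
X\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0,\qquad Y=\Hm X+N,\qquad\Gamma\triangleq\Hm^T\Hm,
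\end{equation}
where $\Hm$ is any matrix with $k$ columns and $N\sim\mathcal N(0,I)$ is independent of $X$. After whitening, this covers every centered jointly Gaussian pair with nonsingular $\mathrm{Cov}(X)$ and $\mathrm{Cov}(Y|X)$. The decoder estimates $GX$ for a given $G\in\mathbb R^{\ell\times k}$.

\begin{definition}
For an $\ell\times\ell$ matrix $D\succ0$, achievability of $(R,D,\triangle)$ is defined as in Definition \ref{def:ach}, with the last two conditions replaced by
\[
\frac1n\sum_{i=1}^nE\big[(\hat X_i-GX_i)(\hat X_i-GX_i)^T\big]\preceq D+\delta I,\qquad\frac1nh(\hat X^n|X^n)\ge\triangle-\delta .
\]
The set of achievable tuples is denoted by $\mathcal R_{\rm enc}$.
\end{definition}

\subsection{Result}
\begin{definition}
Let $\mathcal R_{\rm G}(\Gamma)$ be the set of tuples $(R,D,\triangle)$ that satisfy
\begin{align}
R&\ge\tfrac12\log\frac{\det(J+\Gamma)}{\det(\Sigma^{-1}+\Gamma)},\label{eq:vR}\\
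D&\succeq V+(G-C)J^{-1}(G-C)^T,\label{eq:vD}\\
\triangle&\le g(V)\label{eq:vE}
\end{align}
for some matrices $J\succeq\Sigma^{-1}$, $V\succ0$, and $C\in\mathbb R^{\ell\times k}$ with $C^TV^{-1}C\preceq\Gamma$.
\end{definition}

\begin{proposition}[Rate-distortion-equivocation region]\label{prop:enc}
For the model \eqref{eq:vmodel}, $\mathcal R_{\rm enc}=\mathcal R_{\rm G}(\Gamma)$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:enc}. The scheme is Gaussian Wyner-Ziv coding followed by a linear map and additive noise. In the converse, different directions carry different weights, and a weighted posterior mean need not be a gradient. We therefore reveal the components of the source one at a time, in the order of their weights, and combine the resulting posterior means (Lemma \ref{lem:score}).
\end{IEEEproof}

For finite alphabets, \cite[Prop.~1 and Sec.~II-D]{KOS} shows that a tuple is achievable for privacy at the encoder if
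\begin{equation}\label{eq:KOS}
R\ge I(X;U|Y),\qquad D\ge E[d(F(X,Y),\hat X)],\qquad\triangle\le H(\hat X|U,X)
\end{equation}
for some $P_{U|X}P_{\hat X|U,Y}$. Here $F$ is the desired function and $d$ is the distortion measure. Conditions \eqref{eq:vR}--\eqref{eq:vE} are the Gaussian form of \eqref{eq:KOS}, with $J^{-1}=\mathrm{Cov}(X|U)$ and $V=\mathrm{Cov}(\hat X|U,X)$. Thus non-Gaussian test channels, multi-letter test channels, and time sharing bring no gain in this model.

\begin{remark}
Let $k=\ell=1$, $G=\Hm=1$, $D\le M_0$, and $\triangle=g(v)$. Privacy costs no rate if $v\le D^2$. For $D^2\le v<D$, the minimum rate is
\[
\tfrac12\log\Big(M_0\,\frac{1+D-2\sqrt v}{D-v}\Big).
\]
The same expression appears in \cite[Thm.~9]{LMW} on the complementary range $v<D^2$, where the encoder must be able to predict $\hat X^n$ with mean squared error at most $v$. The two problems give the two branches of one curve, which meet at the Wyner-Ziv point.
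\end{remark}

\section{End-user Privacy at Helper}\label{sec:help}
\subsection{Problem Formulation}
The helper knows $Y^n$ and does not see $W$. Codes are as in Definition \ref{def:code}, so the encoder is deterministic. In the finite-alphabet model of \cite{KOS}, $(X^n,Y^n)$ is i.i.d., the distortion is $\frac1n\sum_iE[d(F(X_i,Y_i),\hat X_i)]$ with $0\le d<\infty$, the equivocation is $\frac1nH(\hat X^n|Y^n)$, and tuples lie in $\mathbb R_+^3$. In the Gaussian model we use \eqref{eq:model} and Definition \ref{def:ach}, with equivocation $\frac1nh(\hat X^n|Y^n)$. In either case $\mathcal R_{\rm help}$ is the set of achievable tuples.

\subsection{Result}
\begin{proposition}[Finite alphabets]\label{prop:helpd}
The region $\mathcal R_{\rm help}$ consists of the tuples that satisfy
\begin{gather*}
R\ge I(X;U|Y),\qquad D\ge E[d(F(X,Y),\hat X)],\\
\triangle\le H(\hat X|U,Y)+\min\{I(U;X|Y),\,I(U;\hat X|Y)\}
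\end{gather*}
for some $P_{X,Y}P_{U|X}P_{\hat X|U,Y}$ with $|\mathcal U|\le|\mathcal X|+|\mathcal Y||\hat{\mathcal X}|+2$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:helpd}.
\end{IEEEproof}

The inner bound of \cite[Prop.~4]{KOS} has $I(X;\hat X|Y)$ in place of the minimum, and this is at most the minimum by data processing. We use their scheme and evaluate its equivocation more precisely.

\begin{proposition}[Scalar Gaussian source]\label{prop:helpg}
Put $M=M_0e^{-2R}$ and $c=e^{\triangle-g(M_0)}$. Then $(R,D,\triangle)\in\mathcal R_{\rm help}$ if and only if
\begin{equation}\label{eq:helpg}
D\ge(1+c^2)M+\big(\max\{c-1,0\}\big)^2(M_0-M).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:helpg}.
\end{IEEEproof}

\begin{remark}
At $c=1$, the helper is as uncertain about the reconstruction as about the source, and the distortion is twice the Wyner-Ziv distortion. For $c\ge1$, the right side of \eqref{eq:helpg} equals the distortion-rate function of Gaussian output-constrained coding without common randomness \cite[Thm.~2]{XieOutput}, for source variance $M_0$ and output variance $c^2M_0$.
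\end{remark}

\section{Binary Example}\label{sec:example}
Proposition \ref{prop:enc} might suggest that \eqref{eq:KOS} is always tight. We show that it is not, using the source from the example of \cite{KOS} with privacy imposed at the encoder. Let $X$ be uniform on $\{\pm1\}$. Let $Y=0$ (an erasure) with probability $p\in(0,1)$, and $Y=X$ otherwise. The decoder estimates $X$ by $\hat X\in\{\pm1\}$ under Hamming distortion. Write $q=p/2$, and let $h_2$ be the binary entropy function.

\begin{proposition}\label{prop:binary}
For every $p\in(0,1)$ and $a\ge1$, there is an achievable tuple $(R,D,\triangle)$ with $R>0$ such that $(aR,D,\triangle)$ satisfies \eqref{eq:KOS} for no $P_{U|X}P_{\hat X|U,Y}$.
\end{proposition}
\begin{IEEEproof}
First let $(R,D,\triangle)$ satisfy \eqref{eq:KOS} with $D\le q$. Put $D'=\Pr\{\hat X\ne X\}$, $\tau=E[X|U]$, and $f(u,x)=\sum_yP_{Y|X}(y|x)P_{\hat X|U,Y}(-x|u,y)-D'$. Then $Ef(U,X)=0$, and Pinsker's inequality gives
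\[
R\ge pI(X;U)\ge\tfrac p2E\tau^2,\qquad h_2(D)-\triangle\ge h_2(D')-Eh_2(D'+f)\ge2Ef^2 .
\]
On an erasure, the error probabilities for $x=1$ and $x=-1$ add up to one. Therefore
\[
E[f\cdot(1-\tau X)|U]=(1-\tau^2)\,\frac{f(U,1)+f(U,-1)}2\ge(1-\tau^2)(q-D).
\]
Taking expectations and using the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{eq:necessary}
(q-D)(1-2R/p)\le\sqrt{R\,(h_2(D)-\triangle)/p}.
\end{equation}

Next apply \eqref{eq:KOS} to blocks of $k$ symbols. Let $U\in\{\pm1\}$ be a noisy parity, $P(u|x^k)=\frac12(1+\epsilon u\prod_jx_j)$. Then $I(X^k;U|Y^k)\le I(X^k;U)\le\epsilon^2$. Let $P_0(\hat x|y)$ output $y$ when $y\ne0$ and a uniform sign otherwise. Define $\alpha_i=\hat x_i\mathbf 1\{y_i=0\}$ and $\beta_i=y_i/(1-p)-\alpha_i$, and let
\[
P(\hat x^k|u,y^k)=\Big(1+\epsilon u\sum_i\alpha_i\prod_{j\ne i}\beta_j\Big)\prod_iP_0(\hat x_i|y_i).
\]
This is a conditional distribution for small $\epsilon$, because $\alpha_i$ has mean zero under $P_0(\cdot|y_i)$. When $P_0$ is used, the conditional means of $\beta_i$ and $\alpha_i$ given $(x_i,\hat x_i)$ are $x_i$ and $x_i\phi(x_i\hat x_i)$, where $\phi(1)=q/(1-q)$ and $\phi(-1)=-1$. Hence
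\[
P(\hat x^k|u,x^k)=\Big(1+\epsilon u\prod_jx_j\sum_i\phi(x_i\hat x_i)\Big)\prod_iP_q(\hat x_i|x_i),
\]
where $P_q$ is the binary symmetric channel with crossover probability $q$. Under $P_q$, the function $\phi$ has mean zero and variance $q/(1-q)\le1$. So the distortion is $D=q(1-\epsilon^2)$. The relative entropy of the displayed law with respect to $\prod_iP_q$ is at most its $\chi^2$-divergence, which is at most $k\epsilon^2$. It follows that
\[
H(\hat X^k|U,X^k)\ge-\sum_iE\log P_q(\hat X_i|X_i)-k\epsilon^2\ge kh_2(D)-k\epsilon^2 .
\]
Thus $(\epsilon^2/k,\,D,\,h_2(D)-\epsilon^2)$ is achievable. With the rate multiplied by $a$, inequality \eqref{eq:necessary} would read $q(1-2a\epsilon^2/(kp))\le\sqrt{a/(kp)}$. This fails if $k>a/(pq^2)$ and $\epsilon$ is small.
\end{IEEEproof}

The tuples constructed here have small rate. We do not determine the region of this source.

\section{Conclusion}
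We determined the rate-distortion-equivocation regions of three Gaussian problems with end-user privacy and non-causal side information, and of the finite-alphabet helper problem. For the eavesdropper and the encoder, the converse compares a Gaussian vector extracted from the reconstruction with the true side information noise. The binary example shows that the corresponding single-letter bound is not tight for general sources. Our results do not cover a vector source with a general eavesdropper, correlated observation noises, Gaussian target functions that depend on $Y$, or causal decoders.

\appendices
\section{Proofs of Lemmas \ref{lem:transport} and \ref{lem:monotone}}\label{app:lemmas}
\emph{Lemma \ref{lem:transport}.} Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Suppose first that $A$ is real, with density $f$ and distribution function $F$. Then $N'=\Phi^{-1}(F(A))$ is standard normal, and $E[N'\mathbf 1\{A>a\}]=\phi(\Phi^{-1}(F(a)))$. Fubini's theorem and Jensen's inequality give
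\[
E[AN']=\int\phi(\Phi^{-1}(F(a)))\,da\ge E\Big[\frac{\phi(N')}{f(A)}\Big]\ge(2\pi e)^{-1/2}e^{h(A)} .
\]
In general, apply this construction to the conditional law of $A_j$ given $(S,A^{j-1})$, for $j=1,\dots,d$. Each $N_j'$ is standard normal given $(S,A^{j-1})$, which determines $N_1',\dots,N_{j-1}'$. So $N'$ is standard Gaussian and independent of $S$. By Jensen's inequality, $E[A_jN_j']\ge(2\pi e)^{-1/2}e^{h(A_j|S,A^{j-1})}$. Average over $j$, and use convexity of the exponential and the chain rule.

\emph{Lemma \ref{lem:monotone}.} The function $\varphi_s(y)=\log E[\exp(y^TA-|A|^2/2)\,|\,S=s]$ is finite and smooth. By Bayes' rule, its gradient and Hessian are the conditional mean and covariance of $A$ given $S=s$ and $A+N=y$. In particular it is convex, so
\[
\varphi_S(A+N')\ge\varphi_S(A+N)+(A+\tilde A)^T(N'-N).
\]
The two values of $\varphi_S$ have the same distribution. They are integrable because $E[y^TA-|A|^2/2\,|\,S=s]\le\varphi_s(y)\le|y|^2/2$. Taking expectations gives $E[\tilde A^TN']\le E[\tilde A^TN]$. Finally, $N-\tilde A$ is a function of $(S,A+N)$ and is therefore orthogonal to $\tilde A$.

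\section{Proof of Proposition \ref{prop:eve}}\label{app:eve}
For a given encoder, let $m=E[X|W,Y]$ and $M_n=\|m-X\|^2$. Then $M_n\le M_0$ and
\begin{equation}\label{eq:wz}
g(M_0)-\tfrac1n\log|\mathcal W^{(n)}|\le\tfrac1nh(X|W,Y)\le g(M_n).
\end{equation}
The Gaussian Wyner-Ziv theorem \cite{Wyner} states that, for $0<M\le M_0$, there are encoders of rate at most $\frac12\log(M_0/M)+o(1)$ with $M_n\le M+o(1)$. We call such a sequence \emph{$M$-optimal}. By \eqref{eq:wz}, it satisfies
\begin{equation}\label{eq:opt}
M_n\to M,\qquad\tfrac1nh(X|W,Y)\to g(M).
\end{equation}

\begin{lemma}\label{lem:kappa}
Every encoder satisfies $\frac1nI(X;Y|W,Z)\le\frac12\log\kappa(M_n)$. Along an $M$-optimal sequence, $\frac1nI(X;Y|W,Z)\to\frac12\log\kappa(M)$.
\end{lemma}
\begin{IEEEproof}
The case $\gamma=\infty$ is trivial. Let $f(s)$ and $\mu(s)$ be the per-symbol conditional entropy and minimum mean squared error of $X$, given $W$ and an observation of $\sqrt sX$ in independent standard Gaussian noise. Signal-to-noise ratios of independent observations add, so the quantity in the lemma is $f(\gamma)-f(\gamma+1)$. A linear update of the estimate and the maximum entropy bound give, for $r\ge0$,
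\begin{equation}\label{eq:snr}
\mu(s+r)\le\frac{\mu(s)}{1+r\mu(s)},\qquad f(s)-f(s+r)\le\tfrac12\log(1+r\mu(s)).
\end{equation}
Note that $\mu(1)=M_n$. If $\gamma\ge1$, then $\mu(\gamma)\le M_n/(1+(\gamma-1)M_n)$, and the second inequality with $(s,r)=(\gamma,1)$ gives the upper bound. If $\gamma\le1$, add the second inequality for $(s,r)=(\gamma,1-\gamma)$ and $(1,\gamma)$, and use $\mu(\gamma)\le Q$ and $1+(1-\gamma)Q=Q/M_0$.

Along an $M$-optimal sequence, $f(\gamma+1)\le g(\mu(\gamma+1))\le g(M/(1+\gamma M))+o(1)$. If $\gamma\ge1$, then \eqref{eq:opt} and \eqref{eq:snr} give $f(\gamma)\ge g(M)-\frac12\log(1+(\gamma-1)M)-o(1)$. If $\gamma\le1$, then $f(\gamma)\ge g(Q)-\frac1nH(W)\ge g(QM/M_0)-o(1)$. Subtraction gives the matching lower bound.
\end{IEEEproof}

\subsection{Converse}
The Markov chain $\hat X-(W,Y)-(X,Z)$ and Lemma \ref{lem:kappa} give
\begin{align}
\tfrac1nh(\hat X|W,Z)&=\tfrac1nh(\hat X|W,X)+\tfrac1nI(X;\hat X|W,Z)\nonumber\\
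&\le\tfrac1nh(\hat X|W,X)+\tfrac12\log\kappa(M_n).\label{eq:split}
\end{align}
Let $D<1$, and take a code as in Definition \ref{def:ach} with $D+\delta\le1$. By \eqref{eq:wz},
\[
M_0e^{-2(R+\delta)}\le M_n\le\min\{M_0,D+\delta\}.
\]
Proposition \ref{prop:ineq} and \eqref{eq:split} give $\triangle-\delta\le g(b(M_n,D+\delta)^2\kappa(M_n))$. Letting $\delta\to0$ along a sequence on which $M_n$ converges yields \eqref{eq:eve}.

Now let $D\ge1$. Since \eqref{eq:eve2} is continuous in $D$, it suffices to consider a code of distortion at most $D$. Put $a=\ip{\hat X}X/\sigma^2$ and $v=\|\hat X-aX\|^2$, so that $v+(a-1)^2\sigma^2\le D$. The sequence $\hat X-aX$ is orthogonal to $X$ and to $N_Z$. Hence $\|\hat X-aE[X|Z]\|^2=v+a^2Q$, and the equivocation is at most $g(v+a^2Q)$. By \eqref{eq:split} it is also at most $g(v(1+Q))$. It is therefore at most $g(v+a_1^2Q)$, where $a_1=\min\{|a|,\sqrt v\}$.

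Let $\chi(x)=D+x^2Q-(x-1)^2\sigma^2$. If $a_1\le1$, then $v+a_1^2Q\le\chi(1)$. If $a_1>1$, then $a_1^2\le v\le D-(a_1-1)^2\sigma^2$, so $v+a_1^2Q\le\chi(a_1)$. In that case also $a_1\le b(M_0,D)$, because $b(M_0,D)$ is the larger root of $x^2+(x-1)^2\sigma^2=D$. The maximum of $\chi$ on $[1,b(M_0,D)]$ is $\chi(c)$, which proves \eqref{eq:eve2}.

\subsection{Achievability}
For $D\ge1$, send nothing and output $cY$ plus i.i.d.\ Gaussian noise of variance $D-c^2-(c-1)^2\sigma^2\ge0$. The distortion is $D$, and the equivocation is $g(\chi(c))$.

For $D<1$, use an $M$-optimal sequence and the decoder \eqref{eq:decoder}. By Lemma \ref{lem:monotone}, $\|Y-m\|^2=1-M_n$. So the distortion is $M_n+t^2(1-M_n)\to D$.

For fixed $W$, the decoding map has Jacobian $(1-t)\mathrm{Cov}(X|W,Y)+tI$. This matrix is positive definite, since the posterior has a density. The map is thus the gradient of a strictly convex function and a diffeomorphism onto its image. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\mathrm{Cov}(X|W,Y)$, a change of variables gives
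\[
h(\hat X|W,Z)=h(Y|W,Z)+\sum_iE\log((1-t)\lambda_i+t).
\]
The maximum entropy bound for the posterior and \eqref{eq:opt} give $\frac1n\sum_iE\log\lambda_i\ge\log M-o(1)$. The function $x\mapsto\log((1-t)e^x+t)$ is convex and increasing, and $(1-t)M+t=b(M,D)$. So the sum in the display is at least $n\log b(M,D)-o(n)$. Finally, $h(Y|W,Z)=ng(1)+I(X;Y|W,Z)$, and Lemma \ref{lem:kappa} completes the proof.

\section{Proof of Proposition \ref{prop:enc}}\label{app:enc}
\subsection{Achievability}
Fix $(J,V,C)$. Since $|V^{-1/2}Cx|\le|\Hm x|$ for all $x$, we can write $C=B\Hm$ with $BB^T\preceq V$. Let $U\sim\mathcal N(0,\Sigma-J^{-1})$, $X-U\sim\mathcal N(0,J^{-1})$, and $N$ be independent. Then $R_1\triangleq I(U;X)-I(U;Y)$ is the right side of \eqref{eq:vR}.

We use the standard Wyner-Ziv construction. Fix $\epsilon>0$. Let $\mathcal A$ be the set of pairs $(u^n,y^n)$ with information density above $n(I(U;Y)-\epsilon)$, and write its probability under $P_{U,Y}^n$ as $1-\epsilon_n^2$, so that $\epsilon_n\to0$. Call $(u^n,x^n)$ \emph{good} if
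\[
|u^n|^2\le n\tr\Sigma,\quad\frac1n\sum_i(x_i-u_i)(x_i-u_i)^T\preceq J^{-1}+\epsilon I,\quad\Pr\{(u^n,Y^n)\notin\mathcal A\,|\,X^n=x^n\}\le\epsilon_n .
\]
Under $P_{U,X}^n$, a pair is good with probability tending to one. Draw $\lceil e^{n(I(U;X)+\epsilon)}\rceil$ independent codewords from $P_U^n$, and assign them independently and uniformly to $\lceil e^{n(R_1+3\epsilon)}\rceil$ bins. By the covering argument of \cite[Lemma~9.3.1]{Gallager}, with probability tending to one some codeword $U^n$ forms a good pair with $X^n$. The encoder sends its bin index.

The decoder looks in that bin for a unique codeword $\hat U^n$ with $(\hat U^n,Y^n)\in\mathcal A$ and $|\hat U^n|^2\le n\tr\Sigma$. A failed search, at either terminal, returns the zero sequence. The expected number of codewords that form a pair in $\mathcal A$ with $Y^n$ is at most $2e^{n(R_1+2\epsilon)}$. So a wrong one lies in the bin with probability at most $2e^{-n\epsilon}$. Fix codes for which the probability of a failure or of $\hat U^n\ne U^n$ tends to zero.

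The output is $\hat X=G\hat U+B(Y-\Hm\hat U)+\xi$, where $\xi$ is independent i.i.d.\ $\mathcal N(0,V-BB^T)$ noise. Thus
\[
\hat X-GX=(BN+\xi)-(G-C)(X-\hat U).
\]
The norm bound gives $\|\hat U-U\|\to0$, and $X-U$ is independent of $BN+\xi$. Encoder failures contribute $o(1)$ because $|X^n|^2/n$ is uniformly integrable. So the distortion is at most $V+(G-C)(J^{-1}+\epsilon I)(G-C)^T+o(1)I$. By Fano's inequality,
\[
h(\hat X|X)\ge h(BN+\xi|X,\hat U)\ge ng(V)-H(\hat U|X)=ng(V)-o(n).
\]
Letting $\epsilon\to0$ proves achievability.

\subsection{A Weighted Form of Lemma \ref{lem:monotone}}
In this subsection $\Hm=I$. Fix an encoder, and put $m=E[X|W,Y]$ and $\tilde X=m-X$.

\begin{lemma}\label{lem:score}
For any $k\times k$ matrices $M\succ0$ and $\Theta\succeq0$, there is a square-integrable sequence $\zeta$ of $n$ vectors in $\mathbb R^k$, which is a function of $(W,X,Y)$, such that:
\begin{enumerate}
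\item[(i)] $E[\zeta|W,Y]=0$;
\item[(ii)] $\ip{\Theta\zeta}{N'}\le\ip{\Theta\zeta}{\tilde X}$ for every standard Gaussian sequence $N'$ independent of $(W,X)$;
\item[(iii)] $2\ip{\tilde X}\zeta-\|\zeta\|_M^2\ge k\exp\big\{\frac2k\big(\frac1nh(X|W,Y)-g(M)\big)\big\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose an invertible $T$ with $M=TT^T$ and $\Theta=T\diag(\theta_1,\dots,\theta_k)T^T$, where $0=\theta_0\le\theta_1\le\dots\le\theta_k$. Let $A=T^{-1}X$, and let $A_{(j)}\in\mathbb R^n$ be the sequence of its $j$th components. For $l=1,\dots,k$, define
\[
S_l=(W,A_{(1)},\dots,A_{(l-1)}),\qquad a^{[l]}=E[A|S_l,Y]-A .
\]
Then $\tilde X=Ta^{[1]}$, and $a^{[l]}_{(j)}=0$ for $l>j$. For $l\le j$, put $w_{jl}=(\theta_l-\theta_{l-1})/\theta_j$ if $\theta_j>0$, and $w_{jl}=1/j$ otherwise. These weights are nonnegative and sum to one over $l\le j$. Define
\[
z_{(j)}=\sum_{l\le j}w_{jl}\,a^{[l]}_{(j)},\qquad\zeta=T^{-T}z .
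\]
Property (i) holds because it holds for each $a^{[l]}$.

For (ii), the choice of weights gives
\[
\Theta\zeta=T\diag(\theta_1,\dots,\theta_k)z=\sum_{l=1}^k(\theta_l-\theta_{l-1})\big(E[X|S_l,Y]-X\big).
\]
Lemma \ref{lem:monotone}, applied to each term, gives $\ip{\Theta\zeta}{N'}\le\ip{\Theta\zeta}N$. The right side equals $\ip{\Theta\zeta}{\tilde X}$ by (i), since $N-\tilde X=Y-m$.

For (iii), we have
\begin{align*}
2\ip{\tilde X}\zeta-\|\zeta\|_M^2&=\sum_j\Big(2\ip{a^{[1]}_{(j)}}{z_{(j)}}-\|z_{(j)}\|^2\Big)\\
&\overset{(a)}\ge\sum_j\sum_{l\le j}w_{jl}\|a^{[l]}_{(j)}\|^2\overset{(b)}\ge\sum_j\|a^{[j]}_{(j)}\|^2\\
&\overset{(c)}\ge\frac1{2\pi e}\sum_je^{\frac2nh(A_{(j)}|S_j,Y)}\overset{(d)}\ge\frac k{2\pi e}\,e^{\frac2{nk}h(A|W,Y)} .
\end{align*}
Here $(a)$ uses convexity of the squared norm and the identity $\ip{a^{[1]}_{(j)}}{a^{[l]}_{(j)}}=\|a^{[l]}_{(j)}\|^2$, which holds because $a^{[1]}-a^{[l]}$ is a function of $(S_l,Y)$. Step $(b)$ holds because $S_j$ contains $S_l$. Step $(c)$ is the maximum entropy bound, and $(d)$ uses convexity and the chain rule. Since $h(A|W,Y)=h(X|W,Y)-\frac n2\log\det M$, this is (iii).
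\end{IEEEproof}

\subsection{Converse}
\emph{Step 1: Reduction.} It suffices to prove the following claim.

\emph{Claim:} Let $\Hm=I$ and $\triangle<g(D)$. If a code meets $(R,D,\triangle)$ with $\delta=0$, then $(R,D,\triangle)\in\mathcal R_{\rm G}(I)$.

To see this, take an achievable tuple for a general $\Hm$ and a code for some $\delta>0$. The maximum entropy bound gives $\triangle-\delta\le g(D+\delta I)<g(D+2\delta I)$. Put $\Gamma_\delta=\Gamma+\delta I$. Since $\Hm\Gamma_\delta^{-1/2}$ is a contraction, a stochastic decoder that observes $\Gamma_\delta^{1/2}X$ in standard Gaussian noise can simulate $Y$. Apply the claim to the source $\Gamma_\delta^{1/2}X$ and the target matrix $G\Gamma_\delta^{-1/2}$. Transforming its matrices by $J\mapsto\Gamma_\delta^{1/2}J\Gamma_\delta^{1/2}$ and $C\mapsto C\Gamma_\delta^{1/2}$, we get
\[
(R+\delta,\,D+2\delta I,\,\triangle-\delta)\in\mathcal R_{\rm G}(\Gamma_\delta).
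\]
As $\delta\to0$, the matrices $J,V,C$ stay bounded, and $\det V$ stays bounded away from zero. A limit point shows that $(R,D,\triangle)\in\mathcal R_{\rm G}(\Gamma)$.

\emph{Step 2: The best Gaussian point.} Assume the hypotheses of the claim. Minimize $\log\det(J+I)$ over $J\succ0$, $V\succ0$, and $C$, subject to
\[
CC^T\preceq V,\qquad V+(G-C)J^{-1}(G-C)^T\preceq D,\qquad\Sigma^{-1}\preceq J,\qquad\triangle\le g(V).
\]
These constraints are smooth and convex in the semidefinite order. They hold strictly for $C=0$, $V=(1-\epsilon)D$ with small $\epsilon$, and large $J$. The feasible sublevel sets are compact, so a minimizer $(J,V,C)$ exists. Put
\[
M=(J+I)^{-1},\qquad M_0=(\Sigma^{-1}+I)^{-1},\qquad K=(G-C)J^{-1}.
\]
We must show that $R\ge g(M_0)-g(M)$.

Because the feasible set is convex, the minimizer also minimizes the linearized objective $J'\mapsto\tr(MJ')$. That is a convex program satisfying Slater's condition, so the Karush-Kuhn-Tucker conditions hold \cite[Sec.~5.9]{Boyd}. Let $\Omega,\Lambda,\Psi\succeq0$ and $2\nu\ge0$ be the multipliers of the four constraints, and put $L=K^T\Lambda K$. Stationarity in $V$, $C$, and $J$ gives
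\begin{equation}\label{eq:kkt}
\Lambda=\Omega+\nu V^{-1},\qquad\Omega C=\Lambda K,\qquad M=L+\Psi .
\end{equation}
Complementary slackness gives
\begin{equation}\label{eq:slack}
\begin{gathered}
\Omega(V-CC^T)=0,\qquad\tr\big(\Lambda(D-V-KJK^T)\big)=0,\\
\Psi M^{-1}=\Psi M_0^{-1},\qquad\nu(g(V)-\triangle)=0 .
\end{gathered}
\end{equation}
Define $\Theta=C^T\Omega C-L$. Since $L=K^T\Omega C=C^T\Omega K$, we have
\[
\Theta=(C-K)^T\Omega(C-K)+\nu K^TV^{-1}K\succeq0 .
\]
From $G=C+KJ$, \eqref{eq:kkt}, and \eqref{eq:slack},
\begin{align}
K^T\Lambda G&=C^T\Omega C+LJ=\Theta+LM^{-1},\label{eq:id1}\\
\tr(\Lambda D)&=\nu\ell+\tr(C^T\Omega C)+\tr(LJ)=\nu\ell+\tr\Theta+\tr(LM^{-1}).\label{eq:id2}
\end{align}

\emph{Step 3: Coupling.} We now return to the code. Apply Lemma \ref{lem:transport} to $V^{-1/2}\hat X$ with $S=(W,X)$, and multiply the resulting sequence by $V^{1/2}$. This gives an i.i.d.\ $\mathcal N(0,V)$ sequence $\Xi$, independent of $(W,X)$, with
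\begin{equation}\label{eq:corr}
\nu\ip{\hat X}{V^{-1}\Xi}\ge\nu\ell\,e^{(\triangle-g(V))/\ell}=\nu\ell,
\end{equation}
where the equality uses \eqref{eq:slack}. Let $N''$ be a standard Gaussian sequence independent of everything else, and set
\[
N'=C^TV^{-1}\Xi+(I-C^TV^{-1}C)^{1/2}N'',\qquad\eta=\Xi-KN'.
\]
Then $N'$ is standard Gaussian and independent of $(W,X)$. The symbols of $\Xi-CN'$ have covariance $V-CC^T$, so \eqref{eq:slack} gives $\Omega\Xi=\Omega CN'$ almost surely. With \eqref{eq:kkt}, this yields
\begin{equation}\label{eq:eta}
\Lambda\eta=\nu V^{-1}\Xi,\qquad K^T\Lambda\eta=C^T\Omega\Xi-LN'=\Theta N',\qquad\|\eta\|_\Lambda^2=\nu\ell-\tr\Theta .
\end{equation}

\emph{Step 4: Completing a square.} Take $\zeta$ from Lemma \ref{lem:score} for these $M$ and $\Theta$. By (i) and the Markov chain $\hat X-(W,Y)-X$, the sequence $\zeta$ is uncorrelated with $\hat X-Gm$. Hence \eqref{eq:id1} gives
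\begin{equation}\label{eq:orth}
\ip{\hat X-GX}{\Lambda K\zeta}=\ip{G\tilde X}{\Lambda K\zeta}=\ip{\Theta\zeta}{\tilde X}+\ip{M^{-1}\tilde X}{L\zeta}.
\end{equation}
It follows that
\begin{align*}
\tr(\Lambda D)&\ge\|\hat X-GX\|_\Lambda^2\\
&\ge2\ip{\hat X-GX}{\Lambda(K\zeta+\eta)}-\|K\zeta+\eta\|_\Lambda^2\\
&\overset{(a)}\ge2\ip{\Theta\zeta}{\tilde X-N'}+2\ip{M^{-1}\tilde X}{L\zeta}-\|\zeta\|_L^2+\nu\ell+\tr\Theta,
\end{align*}
where $(a)$ follows from \eqref{eq:corr}--\eqref{eq:orth} and the independence of $\Xi$ and $X$. The first term in the last line is nonnegative by (ii). Comparing with \eqref{eq:id2}, we obtain
\begin{equation}\label{eq:L}
\tr(LM^{-1})\ge2\ip{M^{-1}\tilde X}{L\zeta}-\|\zeta\|_L^2 .
\end{equation}
The covariance of each $\tilde X_i$ is at most $M_0$. Together with $\Psi M^{-1}M_0=\Psi$, this gives
\begin{equation}\label{eq:Psi}
\tr(\Psi M^{-1})\ge\|M^{-1}\tilde X\|_\Psi^2\ge2\ip{M^{-1}\tilde X}{\Psi\zeta}-\|\zeta\|_\Psi^2 .
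\end{equation}
Add \eqref{eq:L} and \eqref{eq:Psi}, and use $L+\Psi=M$, to get $k\ge2\ip{\tilde X}\zeta-\|\zeta\|_M^2$. By (iii), $\frac1nh(X|W,Y)\le g(M)$. Therefore
\[
R\ge\tfrac1nI(X;W|Y)\ge g(M_0)-g(M),
\]
which proves the claim.

\section{Proof of Proposition \ref{prop:helpd}}\label{app:helpd}
\emph{Converse.} As in \cite{KOS}, let $U_i=(W,X^{i-1},Y^{n\setminus i})$. The chains $U_i-X_i-Y_i$ and $\hat X_i-(U_i,Y_i)-X_i$ hold. Since the encoder is deterministic,
\[
\log|\mathcal W^{(n)}|\ge H(W|Y^n)=I(W;X^n|Y^n)=\sum_iI(X_i;U_i|Y_i).
\]
Since $\hat X^n-(W,Y^n)-X^n$ is a Markov chain,
\[
H(\hat X^n|Y^n)\le H(W|Y^n)+H(\hat X^n|W,Y^n)\le\sum_i\big[I(X_i;U_i|Y_i)+H(\hat X_i|U_i,Y_i)\big].
\]
Also $H(\hat X^n|Y^n)\le\sum_iH(\hat X_i|Y_i)$. Include a uniform time index in $U$, and note that $H(\hat X|Y)=H(\hat X|U,Y)+I(U;\hat X|Y)$. This gives the stated inequalities up to $\delta$.

Each value $u$ specifies a pair $(P_{X|U=u},P_{\hat X|Y,U=u})$. The quantities $P_X$, $P_{Y,\hat X}$, $H(X|U,Y)$, $H(\hat X|U,Y)$, and the distortion are averages of functions of this pair. Carath\'eodory's theorem preserves them with the stated cardinality. The region is then closed, and we let $\delta\to0$.

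\emph{Achievability.} Below, $\delta_\epsilon$ denotes terms that vanish with the typicality parameter $\epsilon$. Use a random Wyner-Ziv code \cite[Sec.~11.3]{ElGamalKim} with $e^{n(I(U;X)+\delta_\epsilon)}$ codewords and bin rate $I(X;U|Y)+\delta_\epsilon$. The encoder selects the first codeword that is jointly typical with $X^n$; call its index $K$. The decoder passes its decoded codeword and $Y^n$ through the memoryless channel $P_{\hat X|U,Y}$. With probability tending to one, decoding is correct and $(U^n(K),X^n,Y^n,\hat X^n)$ is jointly typical.

Put $\rho=\max\{I(U;X)-I(U;Y,\hat X),0\}$. With probability tending to one, at most $e^{n(\rho+\delta_\epsilon)}$ codewords are jointly typical with $(Y^n,\hat X^n)$. This is trivial if $I(U;X)=0$. Otherwise, up to an event of vanishing probability, we may generate $\hat X^n$ from $U^n(K)$. Given $(X^n,K,U^n(K),Y^n,\hat X^n)$, every other codeword then has law $P_U^n$, or this law conditioned on an event of probability at least $1/2$ for large $n$. The joint typicality lemma and Markov's inequality give the bound on the list.

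Fix a code for which all these events have probability tending to one. The distortion constraint is met. Typicality and Fano's inequality for lists give
\begin{align*}
H(K|Y^n)&=H(X^n|Y^n)-H(X^n|K,Y^n)\ge n(I(X;U|Y)-\delta_\epsilon),\\
H(\hat X^n|K,Y^n)&\ge n(H(\hat X|U,Y)-\delta_\epsilon),\\
H(K|Y^n,\hat X^n)&\le n(\rho+\delta_\epsilon).
\end{align*}
The entropy $H(\hat X^n|Y^n)$ is the sum of the first two quantities minus the third. Since $\rho=\max\{I(U;X|Y)-I(U;\hat X|Y),0\}$, the result follows.

\section{Proof of Proposition \ref{prop:helpg}}\label{app:helpg}
Let $m_0=E[X|Y]$, $m=E[X|W,Y]$, and $r=\sqrt{M_0-M}$.

\emph{Converse.} By continuity we may take $\delta=0$. Put $\bar X=E[\hat X|W,Y]$, $s=\|\hat X-\bar X\|^2$, and $a=\|\bar X-m_0\|$. By \eqref{eq:wz}, $\|m-m_0\|^2=M_0-M_n\le r^2$. Hence
\[
D\ge s+a^2+M_0-2\ip{\bar X-m_0}{m-m_0}\ge M+s+(a-r)^2 .
\]
We have $\triangle\le R+\frac1nh(\hat X|W,Y)\le R+g(s)$, so $s\ge c^2M$. This proves \eqref{eq:helpg} for $c\le1$. We also have $\triangle\le g(\|\hat X-m_0\|^2)$, so $s+a^2\ge c^2M_0$. For $c>1$, these two bounds give
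\[
s+(a-r)^2=\frac sc+\Big(1-\frac1c\Big)(s+a^2)+\frac{(a-cr)^2}c-(c-1)r^2\ge c^2M+(c-1)^2r^2 .
\]

\emph{Achievability.} Use an $M$-optimal sequence of encoders. Let $\xi$ be standard Gaussian decoder noise, and output
\[
\hat X=m_0+\max\{c,1\}(m-m_0)+c\sqrt M\,\xi .
\]
The distortion converges to the right side of \eqref{eq:helpg}. Put $X'=m+\sqrt M\xi$. Given $Y$, the output is equivalent to $m+\min\{c,1\}\sqrt M\xi$. By data processing,
\[
h(\hat X|Y)=ng(c^2M)+I(W;\hat X|Y)\ge ng(c^2M)+I(W;X'|Y)=n\log c+h(X'|Y).
\]
It remains to show that $\frac1nh(X'|Y)\ge g(M_0)-o(1)$. We use an entropy continuity argument of the type in \cite{PolyanskiyWu}.

This entropy depends only on the law of $(W,Y,\xi)$. So we may take for $\xi$ the vector given by Lemma \ref{lem:transport} with $A=X-m$ and $S=(W,Y)$. By \eqref{eq:opt},
\[
\|X-X'\|^2=M_n+M-2\sqrt M\ip{X-m}\xi\to0 .
\]
Let $\psi(x)=-\log p_{X'|Y}(x|Y)$. This density is a finite mixture of Gaussians with covariance $MI$. Hence $|x|^2/(2M)-\psi(x)$ is convex, and $\nabla\psi(X')=E[\xi|X',Y]/\sqrt M$. By nonnegativity of relative entropy and the Cauchy-Schwarz inequality,
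\[
g(M_0)=\tfrac1nh(X|Y)\le\tfrac1nE\psi(X)\le\tfrac1nh(X'|Y)+\frac{\|X-X'\|}{\sqrt M}+\frac{\|X-X'\|^2}{2M},
\]
which completes the proof.

\begin{thebibliography}{99}
\bibitem{KOS} K. Kittichokechai, T. J. Oechtering, and M. Skoglund, ``Lossy source coding with reconstruction privacy,'' arXiv:1402.4308, 2014.
\bibitem{WynerZiv} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, 1976.
\bibitem{Merhav} N. Merhav, ``On joint coding for watermarking and encryption,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.
\bibitem{Schieler} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 12, 2014.
\bibitem{Ahlgren} G. \AA hlgren and O. G\"unl\"u, ``Secure rate-distortion-perception: A randomized distributed function computation (RDFC) approach for realism,'' arXiv:2604.20245, 2026.
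\bibitem{Villard} J. Villard and P. Piantanida, ``Secure multiterminal source coding with side information at the eavesdropper,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 6, 2013.
\bibitem{Ekrem} E. Ekrem and S. Ulukus, ``Secure lossy transmission of vector Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
\bibitem{Steinberg} Y. Steinberg, ``Coding and common reconstruction,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, 2009.
\bibitem{LMW} A. Lapidoth, A. Mal\"ar, and M. Wigger, ``Constrained source coding with side information,'' arXiv:1301.5109, 2013.
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, no. 3, 1996.
\bibitem{Hatsell} C. Hatsell and L. Nolte, ``Some geometric properties of the likelihood ratio,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, no. 5, 1971.
\bibitem{Knott} M. Knott and C. S. Smith, ``On the optimal mapping of distributions,'' \emph{J. Optim. Theory Appl.}, vol. 43, no. 1, 1984.
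\bibitem{PolyanskiyWu} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.
\bibitem{XieTalagrand} L. Xie, L. Li, J. Chen, L. Yu, and Z. Zhang, ``Gaussian rate-distortion-perception coding and entropy-constrained scalar quantization,'' arXiv:2409.02388, 2024.
\bibitem{WSS} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.
\bibitem{Atalik} A. Atalik, A. K\"ose, and M. Gastpar, ``Differential entropy of the conditional expectation under additive Gaussian noise,'' arXiv:2106.04677, 2021.
\bibitem{ElGamalKim} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{XieOutput} L. Xie, L. Li, J. Chen, and Z. Zhang, ``Output-constrained lossy source coding with application to rate-distortion-perception theory,'' arXiv:2403.14849, 2024.
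\bibitem{Wyner} A. D. Wyner, ``The rate-distortion function for source coding with side information at the decoder---II: General sources,'' \emph{Information and Control}, vol. 38, no. 1, 1978.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Boyd} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.
\end{thebibliography}
\end{document}
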